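# The Price of the Gibbs Sampler in Minimum Cross-Entropy Simulation with Constraints on the Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridder and Rubinstein estimate $\ell=P(X_1+\dots+X_n>\gamma)$, for i.i.d. increments, by running a Gibbs sampler on the solution of a minimum cross-entropy (MinxEnt) program with a constraint on the sum. We ask how efficient this scheme can be when the dependence between samples is counted and the normalizing constant is estimated from the same run. For each $n\ge2$ we construct a heavy-tailed, non-subexponential density for which, along a sequence of levels, every reweighting by a function of the sum has relative asymptotic variance of order at least $\ell^{-1/(18n)}$. Conversely, for every increment density, twisting with the (generally unknown) hazard function of the sum gives at most $\ell^{-C/n-o(1)}$, with $C$ an absolute constant. The best logarithmic efficiency ratio that can be guaranteed is therefore $2-\Theta(1/n)$.

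*keywords:* minimum cross-entropy, rare events, Gibbs sampler, umbrella sampling, lower bound.

## 1 Introduction

This paper concerns the simulation of

$$\ell=P_h(\mathbf X\in A),\qquad A=\{\mathbf x:S(\mathbf x)>\gamma\},\qquad S(\mathbf x)=x_1+\dots+x_n,$$

where $h(\mathbf x)=\prod_jh_1(x_j)$ and $\ell$ is small. We write $L=\log(1/\ell)$. If an estimator has relative variance $\sigma^2$ per sample, its logarithmic efficiency ratio is

$$\mathrm{RAT}=\frac{\log\big(\ell^2(1+\sigma^2)\big)}{\log\ell}=2-\frac{\log(1+\sigma^2)}{L}.$$

Crude Monte Carlo has ratio 1, and asymptotic optimality means that the ratio tends to 2.

Ridder and Rubinstein [13] obtain importance sampling densities by minimizing the Kullback-Leibler divergence from $h$ under moment constraints. For heavy tails they constrain $E_f[Q(S)]$, where $Q$ is the cumulative hazard function of an increment. The solution $f\propto he^{\lambda Q(S)}$ is a correlated form of the hazard rate twisting of [9]. They prove asymptotic optimality for positive subexponential increments with concave $Q$, assuming independent samples and a known normalizing constant. Their implementation uses a Gibbs sampler. They close by proposing other divergences and further constraints, and identify the main difficulty as finding a program whose solution can also be sampled quickly.

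We determine the limit of this proposal for constraints on the sum. Such programs lead to densities $f\propto hW(S)$, and we allow every positive weight $W$, including weights that depend on $\gamma$. We measure $\sigma^2$ as the asymptotic variance of the self-normalized estimator along the Gibbs chain. There are three results.

* For each $n\ge2$ there is a log-periodic perturbation of a Weibull-type density such that, along a sequence of levels, no weight achieves a ratio above $2-1/(18n)+o(1)$. A variant defeats even samplers that update $n-1$ increments jointly, with a smaller loss (Theorem 1).
* No such example is subexponential. For positive subexponential increments and fixed $n$, the density of [13] gives $\sigma^2=O(L)$, without concavity (Proposition 1).
* For every increment density, one constraint on the hazard function of the sum achieves ratio at least $2-C/n-o(1)$. The underlying bound is uniform in the density, in $n$ and in $\gamma$ (Theorem 2).

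Densities $hW(S)$ are known in physics as umbrella or multicanonical ensembles [3, 15], and the weight in Theorem 2 is essentially that of Hesselbo and Stinchcombe [8]. Efficiency results for mean-field models are given in [11]. Slow mixing of tempering for every temperature schedule is proved for the mean-field Potts model in [4]; see also [16]. Slow flat-histogram dynamics for spin glasses is observed numerically in [5]. In our example the variables are independent and identically distributed, and the weight is arbitrary.

Within rare-event simulation, the lower bound of [1] concerns state-independent changes of measure. Gudmundsson and Hult [7] run a Gibbs sampler on the zero-variance density. Under a one-big-jump condition they show that a single stationary term has vanishing relative variance, but their minorization constant for the chain is $\ell/n!$. We know of no earlier lower bound for i.i.d. sums that covers all weights, and of no matching upper bound that covers all increment densities.

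Section 2 defines the estimator, and Section 3 gives the counter example. Sections 4 and 5 treat subexponential and arbitrary increments. Two proofs are deferred to appendices.

## 2 The MinxEnt program and the Gibbs sampler

Consider minimizing a divergence $E_h[\varphi(f/h)]$, with $\varphi$ convex, under any constraints on the law of $S$. Replacing $f/h$ by its conditional expectation given $S$ preserves the constraints and does not increase the divergence. So it suffices to study

$$f(\mathbf x)=h(\mathbf x)W(S(\mathbf x))/c,\qquad c=E_h[W(S)]<\infty.\tag{1}$$

The constant $c$ cannot be granted for free, since $c=\ell$ for the weight $1\{s>\gamma\}$. We therefore take $W>0$ and use the self-normalized estimator

$$\hat\ell=\frac{\sum_t1_A(\mathbf X(t))/W(S(\mathbf X(t)))}{\sum_t1/W(S(\mathbf X(t)))}.$$

To first order, $\hat\ell/\ell-1$ is the time average of $g=(h/f)(1_A/\ell-1)$.

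One sweep of a Gibbs sampler updates blocks $I_1,\dots,I_m$ of coordinates in turn. Its transition operator is $P=P_1\cdots P_m$, where $P_j$ is conditional expectation under $f$ given the coordinates outside $I_j$. The *single-site* sampler of [13] has $m=n$ and $I_j=\{j\}$. With norms and inner products in $L^2(f)$, the relative asymptotic variance per sweep is

$$\sigma^2=\liminf_{z\uparrow1}\Big(\|g\|^2+2\sum_{t\ge1}z^t\langle g,P^tg\rangle\Big),$$

and $\sigma^2=\infty$ if $g\notin L^2(f)$. This equals the usual sum of autocovariances whenever that sum converges.

Put $\mathcal E(\psi)=\sum_j\|\psi-P_j\psi\|^2$. Let $\mathcal R\in[0,\infty]$ be the least constant such that $(E_f[g\psi])^2\le\mathcal R\,\mathcal E(\psi)$ for all bounded $\psi$. Note that

$$E_f[g\psi]=E_h[\psi\mid A]-E_h[\psi].\tag{2}$$

The next lemma adapts the variational formula for reversible chains [10] to sweeps. It is proved in Appendix A.

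**Lemma 1.** $\mathcal R\le\sigma^2\le4m^2\mathcal R$.

To bound $\mathcal R$ from above, we shall transform $h(\cdot\mid A)$ into $h$ one coordinate at a time. We identify measures with their densities.

**Lemma 2.** *Consider the single-site sampler. Let $\nu,\nu'\le Kf$ be measures of mass $p$ with the same marginal on the coordinates other than $j$. Then $|\int\psi\,d\nu-\int\psi\,d\nu'|\le2\sqrt{pK\mathcal E(\psi)}$.*

*Proof.* The difference is unchanged if $\psi$ is replaced by $\psi-P_j\psi$. By Cauchy-Schwarz, each integral is then at most $\sqrt{pK}\,\|\psi-P_j\psi\|$ in absolute value. □

## 3 A counter example to MinxEnt with Gibbs sampling

No weight changes the conditional law of $\mathbf X$ given $S$. We shall arrange that $A$ almost always occurs through one particular configuration. Every neighbouring configuration will be far less likely than some other configuration *with the same sum*. These neighbours then stay rare under every density (1).

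### 3.1 A discrete model

Fix $2\le r\le n$, and put

$$a=2^r,\quad q=ra+1,\quad G=2an,\quad\Gamma=(n-r)G+ra,\quad C_1=(n-r+1)q.$$

Choose $\frac{n-1}{rn}<\epsilon'<\epsilon<\frac1r$. The *items* are the integers

$$a-2^i\ \ (0\le i\le r),\qquad a,\qquad2a-1,\qquad G.$$

The *price* of $a$ is $a+\epsilon$, the price of $G$ is $q$, and any other item $v$ has price $v$. Prices increase with the items. For $r=2$ the items below $G$ are $0,2,3,4,7$.

The *trap* is the collection of $r$ copies of $a$ and $n-r$ copies of $G$. Its sum is $\Gamma$ and its price is $C_0=C_1-1+r\epsilon<C_1$.

**Lemma 3.** *Any $n$ items with sum at least $\Gamma$, other than the trap, have total price at least $C_1$.*

*Proof.* With more than $n-r$ copies of $G$ the claim is immediate. With fewer, the sum is below $(n-r)G$. With exactly $n-r$, the other $r$ items sum to at least $ra$, and the claim holds if they sum to more.

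Suppose they sum to $ra$, and that $j$ of them equal $2a-1$. Subtracting $a$ from each shows that $j(a-1)$ is a sum of at most $r-j$ powers of two. If $j\ge1$, then

$$j(a-1)=(j-1)a+\big((a-1)-(j-1)\big)$$

has exactly $r$ ones in its binary expansion, a contradiction. So $j=0$, and all $r$ items equal $a$. □

### 3.2 The density

Fix $0<\beta<1$, and let $\xi=1/(8n)$ and $x^*=G+\xi$. Give item $v$ the position $\bar v=v$, except that $\bar a=a-2\xi$. For a large constant $\Theta$, define $U$ on $[x^*/\Theta,x^*]$ as follows.

* For consecutive items $v'<v$, let $U$ equal the price of $v$ on $[\bar v'+\xi,\bar v]$.
* Put $U(x^*)=C_1$ and $U(x^*/\Theta)=\Theta^{-\beta}C_1$.
* Interpolate linearly on the remaining intervals.

Extend $U$ by $U(\Theta x)=\Theta^\beta U(x)$ and $U(0)=0$.

For large $\Theta$ the function $U$ is continuous and nondecreasing. Its slope is at most $2C_1/\xi$ on $[x^*/\Theta,x^*]$, and hence at most $2C_1\Theta^{\beta-1}/\xi$ beyond $x^*$. Fix $\Theta$ so large that also

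$$U\text{ has slope at most }1/(nx^*)\text{ on }[x^*,\infty).\tag{3}$$

Our increment density is $h_1\propto e^{-U}$ on $[0,\infty)$. We write $U(\mathbf x)=\sum_jU(x_j)$.

The *label* of $x\in[0,x^*)$ is the least item $v$ with $x<\bar v+\xi$. Then $U(x)$ is at least the price of its label. Let $Z$ be the set of vectors whose labels form the trap, in any order. Let $B$ be the set of vectors outside $Z$ that have a coordinate labelled $a$. Changing fewer than $r$ coordinates of a vector in $Z$ leads into $Z\cup B$.

**Lemma 4.** *For each $\mathbf x\in B$ there is $\mathbf y\ge0$ with $S(\mathbf y)=S(\mathbf x)$, $\|\mathbf y-\mathbf x\|_\infty\le nx^*$ and $U(\mathbf y)\le U(\mathbf x)-\epsilon$.*

*Proof.* Use the first of the following cases that applies.

(i) Some coordinate is at least $x^*$. Add to it a coordinate labelled $a$, and set the latter to zero. By (3) this saves at least $a+\epsilon-1$.

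(ii) More than $n-r$ labels equal $G$. Then $U(\mathbf x)\ge C_1+a+\epsilon$. Putting the whole sum in one coordinate gives $U(\mathbf y)\le C_1+1$, by (3).

(iii) Some label is $v=a-2^i$. This coordinate and one labelled $a$ have sum less than $a+v$. Now

$$a+v=(a-2^{i-1})+(a-2^{i-1})\ \text{ if }i\ge1,\qquad a+v=(2a-1)+0\ \text{ if }i=0.$$

Redistribute the two coordinates so that they are bounded by the two items on the right. Their contribution to $U$ falls from at least $a+v+\epsilon$ to at most $a+v$.

(iv) At least $r$ labels differ from $G$, and all of these lie in $\{a,2a-1\}$. Since $\mathbf x\notin Z$, either there are more than $r$ of them or one is $2a-1$. Their price is thus at least $q+\epsilon$. Merge these coordinates into one. It is at most $G$, so it contributes at most $q$. □

### 3.3 The lower bound

**Theorem 1.** *Let $2\le r\le n$, $0<\beta<1$ and $\kappa=1/(r(r2^r+1)n)$. There are*

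* *a nonincreasing density $h_1\propto e^{-U}$ on $[0,\infty)$, with $U(x)/x^\beta$ a positive continuous periodic function of $\log x$,*
* *a geometric sequence of levels $\gamma_k\to\infty$, and*
* *sets $Z_k$ with $P_h(Z_k)\to0$ and $P_h(Z_k\mid S>\gamma_k)\to1$,*

*such that the following hold at level $\gamma_k$, for all large $k$ and simultaneously for all densities (1).*

*(a) Suppose $\mathbf X(0),\dots,\mathbf X(T)$ each have density $f$, and consecutive vectors differ in fewer than $r$ coordinates. Then the sequence meets both $Z_k$ and its complement with probability at most $(T+1)\ell^\kappa$.*

*(b) Every Gibbs sampler with $m$ blocks, each of size less than $r$, has $\sigma^2\ge\ell^{-\kappa}/m$.*

*For the single-site sampler one may take $r=2$ and $\kappa=1/(18n)$.*

*Proof.* Take $\gamma_k=\Theta^k(\Gamma-\frac12)$ and $Z_k=\Theta^kZ$, and divide all increments by $\Theta^k$. After this rescaling $A=\{S>\Gamma-\frac12\}$ and $h\propto e^{-MU}$, where $M=\Theta^{k\beta}$. The normalizing factor is $e^{o(M)}$, and for any $C>0$,

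$$P_h(U(\mathbf X)\ge C)\le\Theta^{kn}e^{-(M-1)C}=e^{-MC+o(M)}.$$

We have $U\ge C_0$ on $Z$. Equality holds on an open subset of $A\cap Z$, just below the positions of the trap, whose sum is at least $\Gamma-\frac14$.

A vector in $A\setminus Z$ either has a coordinate at least $x^*$, or has labels whose sum exceeds $\Gamma-\frac12-n\xi>\Gamma-1$. In both cases $U\ge C_1$, the second by Lemma 3. Consequently

$$L\sim MC_0,\qquad P_h(Z)\to0,\qquad P_h(Z\mid A)\to1.\tag{4}$$

Next we bound $P_f(B)$. For $\mathbf x\in B$ take $\mathbf y$ from Lemma 4, and let $y_i$ be its largest coordinate, so that $y_i\ge1/n$. For $j\ne i$, round $y_j-x_j$ up to a multiple of a small mesh $\zeta\le n^{-2}$. Choose the $i$-th entry so that the resulting vector $\mathbf d$ has sum zero.

Then $\mathbf x+\mathbf d\ge0$, and $\mathbf d$ belongs to a finite set $\mathcal D$ that does not depend on $k$ or $W$. Since $U$ is uniformly continuous, $\zeta$ can be fixed so that $U(\mathbf x+\mathbf d)\le U(\mathbf x)-\epsilon'$ for all $\mathbf x\in B$. The weight takes the same value at $\mathbf x$ and $\mathbf x+\mathbf d$, so

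$$P_f(B)\le e^{-M\epsilon'}\sum_{\mathbf d\in\mathcal D}\int f(\mathbf x+\mathbf d)\,d\mathbf x=|\mathcal D|\,e^{-M\epsilon'}=o(\ell^\kappa),\tag{5}$$

uniformly in $W$. The last step uses $\epsilon'/C_0>\epsilon'/((n-1)q)>\kappa$.

A sequence as in (a) that meets both $Z$ and its complement must visit $B$. This proves (a).

For (b), take $\psi=1_Z$. Let $\mathbf X\sim f$, and obtain $\mathbf X'$ by updating block $j$. Then

$$\|\psi-P_j\psi\|^2=P(\mathbf X\in Z,\ \mathbf X'\notin Z)\le P_f(B).$$

By (2) and (4), $E_f[g\psi]\to1$. Lemma 1 and (5) finish the proof. □

We add three remarks.

* If $c$ is known, the ordinary importance sampling estimator corresponds to $g=(h/f)1_A/\ell-1$. Then $E_f[g1_Z]=P_h(Z\mid A)-P_f(Z)$. So (b) holds for that estimator too, for every weight with $P_f(Z)\le\frac12$.
* Independent hazard rate twisting is not of the form (1), and it remains asymptotically optimal here (compare [2]). Indeed $\sum_jQ(x_j)\ge L$ on $A$, so with twisting parameter $1-1/L$ its likelihood ratio on $A$ is at most $eL^n\ell$. Introducing correlation through the sum can therefore cost a power of $1/\ell$.
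* Add $n-2$ increments that are uniform on $[0,1]$ to the example with two increments. They vanish under the rescaling, so the same proof gives the exponent $1/36$ for every $n$. Identical distribution is thus essential in Theorem 2 below.

Disconnected sets of optimal solutions are familiar in multiobjective knapsack problems [6]. The additional features here are that all coordinates have the same items, and that the improving exchanges preserve the sum exactly.

## 4 MinxEnt and rare events with subexponential tails

Let $Q(s)=-\log P(X_1>s)$, and let $S_k$ denote a sum of $k$ increments.

**Proposition 1.** *Let the increments be positive and subexponential, with a density, and fix $n\ge2$. For $W=e^{\lambda Q}$ with $\lambda=1-1/Q(\gamma)$, the single-site sampler has $\sigma^2=O(Q(\gamma))=O(L)$ as $\gamma\to\infty$.*

*Proof.* By subexponentiality there is $K\ge1$ with $P(S_k>s)\le Ke^{-Q(s)}$ for all $s$ and all $k\le n$. Hence $P_h(Q(S)>t)\le Ke^{-t}$, which gives $c\le KQ(\gamma)$.

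Obtain $\nu_k$ from $h(\cdot\mid A)$ by redrawing the last $k$ coordinates from $h_1$. Put $s=\min(x_1+\dots+x_{n-k},\gamma)$. Since $\ell\ge P(X_1>s)P(X_2>\gamma-s)$,

$$\frac{\nu_k(\mathbf x)}{h(\mathbf x)}\le\frac{Ke^{-Q(\gamma-s)}}{\ell}\le Ke^{Q(s)}\le Ke^{1+\lambda Q(S(\mathbf x))}.$$

So $\nu_k\le eK^2Q(\gamma)f$. Apply Lemma 2 along $\nu_0,\dots,\nu_n$, and then Lemma 1. □

## 5 MinxEnt and rare events with arbitrary tails

Now let $h_1$ be any density on $\mathbb R$, and suppose $2\le L<\infty$. Put $Q_n(s)=-\log P_h(S>s)$. Under $h$ the variable $Q_n(S)$ is standard exponential. So the MinxEnt program with the single constraint $E_f[Q_n(S)]=Q_n(\gamma)$ has the solution

$$f=L^{-1}h\,e^{(1-1/L)Q_n(S)}.\tag{6}$$

With $N=\lceil2L\rceil$, it satisfies

$$f\ge h/L,\qquad f\ge L^{-1}h\,e^{\min(Q_n(S),N)-3}.\tag{7}$$

Our task is to lead $h(\cdot\mid A)$ to $h$ through configurations that are nearly the most likely ones for their own sum. Fix an integer $\delta$ with

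$$100N/n\le\delta\le N,\qquad\text{and put}\qquad\Delta=\delta+(N/\delta)\log(nN).$$

The case in which no suitable $\delta$ exists is handled in the proof of Theorem 2. All constants in $O(\cdot)$ below are absolute.

We use the elementary cycle lemma (see [14]). Any $b$ reals with sum $s$ have a cyclic rotation in which the first $i$ terms sum to at least $is/b$, for every $i$. They also have a rotation with "at most" in place of "at least".

### 5.1 Pieces and patterns

For integers $b,t\ge1$, let $\phi_b(t)$ be the largest $s$ with $P(S_b>s)=e^{-t}$. Independence gives

$$\phi_{b+b'}(t+t')\ge\phi_b(t)+\phi_{b'}(t').\tag{8}$$

A *piece* of $\mathbf x$ consists of $b$ consecutive coordinates. Its *level* is the least integer $t\ge1$ such that its sum is at most $\phi_b(t)$. Under $h$, a given piece has level at least $t$ with probability at most $e^{1-t}$.

Put $b_0=\lfloor n\delta/N\rfloor$. A piece is *small* if $b\le b_0$ and $t\le\delta$. It is *big* if $b=1$ and $t>\delta$.

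Partition $\mathbf x$ into as few small or big pieces as possible. By (8), two adjacent pieces have total length above $b_0$ or total level above $\delta$. So a run of pieces with total level at most $N$ has at most $5N/\delta$ members.

The *pattern* of $\mathbf x$ lists the lengths and levels of the pieces, together with a rotation of the "at most" kind for each piece. Ties are broken by a fixed rule. Let $\tau$ be the total level. Then:

* there are $e^{O(\Delta)}$ patterns with $\tau<N$;
* each of them has probability at most $e^{-\tau+O(\Delta)}$;
* $P_h(\tau\ge N)\le e^{-N+O(\Delta)}$.

For the last statement, take the shortest initial run whose total level reaches $N$, and reduce its last level so that the total is exactly $N$. There are $e^{O(\Delta)}$ such lists. For each, the pieces reach the listed levels with probability at most $e^{-N+O(\Delta)}$.

### 5.2 A relaxed program

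Put $\alpha_0=1/b_0$, so that $n\alpha_0\le2N/\delta$. Let $\Phi$ be the least concave nondecreasing function on $[\alpha_0,\infty)$ such that

$$\Phi(t/b)\ge\phi_b(t)/b\qquad(b\le b_0,\ t\le\delta).$$

A *plan* $(D,\alpha)$ consists of a multiset $D$ of at most $n$ integers exceeding $\delta$, and a *rate* $\alpha\ge\alpha_0$ for the other $n-|D|$ sites. Its cost and value are

$$C(D,\alpha)=\sum_{t\in D}t+(n-|D|)\alpha,\qquad V(D,\alpha)=\sum_{t\in D}\phi_1(t)+(n-|D|)\Phi(\alpha).$$

Let $J(s)$ be the infimum of the costs of plans with value at least $s$. The *excess* of a plan is $C-J(V)\ge0$. A plan of cost at most $N$ satisfies

$$|D|\le n/100,\qquad\alpha\le2N/n\le\delta/50.\tag{9}$$

Each pattern with $\tau<N$ defines a plan of cost $\tau$. Here $D$ lists the big levels, and $\alpha$ is the total level of the small pieces divided by their total length. By concavity, $S(\mathbf x)\le V(D,\alpha)$ for every $\mathbf x$ with this pattern.

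The next lemma realizes a rate by a random sequence, which we call a *filler*.

**Lemma 5.** *For $\alpha_0\le\alpha\le6N/n$ there is a random sequence $Y_1,\dots,Y_n$ such that, for every $j$,*

*(i) $Y_1+\dots+Y_j\ge j\Phi(\alpha)$;*

*(ii) the density of $(Y_1,\dots,Y_j)$ is at most $e^{j\alpha+O(\Delta)}\prod_{i\le j}h_1(y_i)$.*

*Proof.* Call $(b,t)$ a type if $b\le b_0$ and $t\le\delta$. The point $(\alpha,\Phi(\alpha))$ lies on a segment of the graph of $\Phi$, of slope $\theta\ge0$. The endpoints of this segment come from types with

$$\phi_b(t)-b\Phi(\alpha)\ge\theta(t-b\alpha).\tag{10}$$

The left type has $t\le b\alpha$ and the right type has $t\ge b\alpha$. On the final horizontal ray there is only a left type. Replace each type by its largest integer multiple that is still a type. By (8) these properties persist, and now $b>b_0/2$ or $t>\delta/2$.

Concatenate types until the total length reaches $n$, and let $z$ be the running sum of $t-b\alpha$. Use the left type if this keeps $z\ge0$, and the right type otherwise. On the horizontal ray, always use the left type. Since $b_0\alpha\le6\delta$, we always have $\theta z\ge0$ and $z\le7\delta$. The total length is at most $2n$ and the total level is at most $19N$. So there are $O(N/\delta)$ pieces.

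Draw the pieces independently. A piece of type $(b,t)$ consists of $b$ increments, conditioned so that the first $i$ sum to at least $i\phi_b(t)/b$ for every $i$. By the cycle lemma this event has probability at least $e^{-t}/b$.

Statement (i) follows from (10) at the ends of pieces, and by linear interpolation inside them. The pieces meeting the first $j$ indices have total level at most $j\alpha+13\delta$. Multiplying their factors $be^t$ gives (ii). □

**Lemma 6.** *For all $s$, $\ |\min(J(s),N)-\min(Q_n(s),N)|=O(\Delta)$.*

*Proof.* On $\{S>s\}$ we have $\tau\ge\min(J(s),N)$. The pattern bounds then give $Q_n(s)\ge\min(J(s),N)-O(\Delta)$.

Conversely, take a plan of cost $C\le N$ and value at least $s$. For each $t\in D$ draw an increment conditioned to exceed $\phi_1(t)$, and use a filler on the other sites. The resulting probability law is at most $e^{C+O(\Delta)}h$ and is carried by $\{S\ge s\}$. Hence $Q_n(s)\le C+O(\Delta)$. □

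The central step is that big jumps can be removed from a nearly optimal plan without the losses accumulating. The proof is in Appendix B.

**Lemma 7.** *Let $(D,\alpha)$ have cost at most $N$ and excess $\eta$. Put $\omega=\delta+\eta/8$ and $\alpha^+=\alpha+3\omega/n$. Then $\alpha^+\le6N/n$, and the following plans have excess at most $2\eta+8\delta$:*

*(i) $(D',\alpha^+)$, for every sub-multiset $D'$ of $D$;*

*(ii) $(\emptyset,\alpha'')$, for every $\alpha''\in[\alpha_0,\alpha^+]$.*

### 5.3 The upper bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every density $h_1$ on $\mathbb R$, every $n$, and every $\gamma$ with $2\le L<\infty$, the single-site sampler for (6) satisfies*

$$\log(1+\sigma^2)\le C\Big(\frac Ln+\sqrt{L\log(nL)}+\log(nL)\Big).$$

*Proof.* Take $\delta=\lceil\max(100N/n,\sqrt{N\log(nN)})\rceil$.

If $\delta>N$, redraw the coordinates of $h(\cdot\mid A)$ from $h_1$ one at a time. All the intermediate laws are at most $h/\ell\le(L/\ell)f$. Lemma 2 gives $\mathcal R\le4n^2L/\ell$, which suffices in this case.

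Now let $\delta\le N$. By Lemma 1 it is enough to prove $\mathcal R\le e^{O(\Delta)}$. Divide $A$ into $e^{O(\Delta)}$ sets $E$: one for each pattern with $\tau<N$, and one for $\tau\ge N$. For each $E$, let $\nu=h1_E/\ell$ and let $p$ be its mass.

We shall lead $\nu$ to $ph$ by $O(nN)$ single-coordinate changes, through measures bounded by $Kf$ with

$$pK\le e^{O(\Delta)}.\tag{11}$$

Summing Lemma 2 over all changes and all sets $E$ then proves the theorem, by (2).

For the set with $\tau\ge N$, redraw from $h_1$ as above. Here $K=Le^L$ and $p\le e^{L-N+O(\Delta)}$, so (11) holds.

For any other nonempty $E$, let $(D,\alpha)$ be the plan of its pattern, and take $\eta,\omega,\alpha^+$ from Lemma 7. The value of this plan exceeds $\gamma$. So Lemma 6 gives $\tau-\eta\ge L-O(\Delta)$, and

$$p\le e^{L-\tau+O(\Delta)}\le e^{-\eta+O(\Delta)}.$$

It therefore suffices to keep $K\le e^{\eta+O(\Delta)}$. There are five stages, and all new variables are drawn independently of the old ones.

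*Stage 1: replace the small pieces.* Their numbers $b\alpha-t$ lie in $[-\delta,2\delta]$ and sum to zero. Order the pieces so that all partial sums of these numbers lie in $[0,3\delta]$. To do so, take a negative number whenever that leaves the partial sum nonnegative, and a nonnegative number otherwise. (Routing flow along balanced orders is an idea of Morris and Sinclair [12].)

Order the coordinates within each piece by its recorded rotation. Overwrite the coordinates, in this order, with a filler of rate $\alpha^+$.

After $j$ changes the removed coordinates sum to at most $j\Phi(\alpha)$. This follows from concavity at the ends of pieces, and from the rotations inside them. By Lemma 5(i) the vector stays in $A$.

The completely overwritten pieces have total level at least $j\alpha-5\delta$. Bound $1_E$ by the product of the indicators that each piece reaches its listed level, and integrate out the overwritten coordinates. This shows that the current measure is at most

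$$\ell^{-1}e^{-j\alpha+j\alpha^++O(\Delta)}h\le\ell^{-1}e^{3\omega+O(\Delta)}h.$$

On $A$ this is at most $e^{\eta+O(\Delta)}f$, by (7).

*Stage 2: refresh the big pieces.* Replace each big coordinate of level $t$ by an increment conditioned to exceed $\phi_1(t)$. The sum does not decrease. Each replacement multiplies the preceding bound by at most $e^{1-t}e^t=e$, and $|D|\le N/\delta$. The required bound persists.

*Stage 3: remove the big pieces.* Replace them one by one by the next terms of the same filler. Let $D'$ list those that remain, and let $C,V$ be the cost and value of $(D',\alpha^+)$. The current measure satisfies

$$\nu'\le p\,e^{C+O(\Delta)}\,h\,1\{S\ge V\}.\tag{12}$$

*Stage 4: lower the rate.* Go from $\alpha^+$ to $\alpha_0$ in at most $6N$ steps of size at most $1/n$. In a step down to rate $\alpha''$, overwrite the present filler from its last term backwards by a new filler from its first term onwards. At all times the vector consists of two independent initial segments of fillers, of total length $n$. By Lemma 5, (12) holds for the plan $(\emptyset,\alpha'')$.

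In Stages 3 and 4 we have $C\le N+3\omega$, and Lemma 7 gives $J(V)\ge C-2\eta-8\delta$. By (7) and Lemma 6, $f\ge e^{C-2\eta-O(\Delta)}h$ on $\{S\ge V\}$. Thus (12) gives

$$K\le p\,e^{2\eta+O(\Delta)}\le e^{\eta+O(\Delta)}.$$

*Stage 5: return to $h$.* The filler of rate $\alpha_0$ has density at most $e^{O(\Delta)}h$. Redrawing its coordinates from $h_1$ preserves this bound, and $h\le Lf$. We arrive at $ph$, with (11) throughout. □

Theorems 1 and 2 together give the worst-case efficiency.

**Corollary 1.** *For the single-site sampler and every $n\ge2$,*

$$2-\frac Cn\ \le\ \inf_{h_1}\ \liminf_{\gamma\to\infty}\ \sup_W\ \mathrm{RAT}\ \le\ 2-\frac1{18n},$$

*where $h_1$ ranges over densities with unbounded right support. Moreover, the density (6) has $\mathrm{RAT}\to2$ along every sequence of problems $(h_1,n,\gamma)$ with $n\to\infty$ and $\log n=o(L)$.*

## 6 Conclusion and further research

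With constraints on the sum, self-normalization and single-site Gibbs sampling, MinxEnt cannot be made asymptotically optimal for all increment densities at any fixed $n\ge2$. The worst-case loss has exact order $1/n$, and there is no loss for positive subexponential increments.

Theorem 2 shows that a good weight exists, but it is not a complete algorithm. The function $Q_n$ is unknown in practice, and we have counted Gibbs updates rather than the cost of each conditional draw. It would be useful to learn the weight within the same budget. Two further questions are the best constant in Corollary 1, and whether the term $\sqrt{L\log(nL)}$ is needed for large $n$.

## Appendix A

*Proof of Lemma 1.* The argument does not use the particular form of $g$. Since $\mathcal E(\psi)\le m\|\psi\|^2$, finiteness of $\mathcal R$ forces $g\in L^2(f)$. So we may assume $g\in L^2(f)$, and allow all $\psi\in L^2(f)$ in the definition of $\mathcal R$.

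For $0<z<1$ put $u=(I-zP)^{-1}g$. The expression under the limit in the definition of $\sigma^2$ is

$$\sigma_z^2=2\langle g,u\rangle-\|g\|^2=\|u\|^2-z^2\|Pu\|^2.$$

We use the standard telescoping for a product of projections. Let $u_m=u$, $u_{j-1}=P_ju_j$ and $d_j=u_j-u_{j-1}$. Then $P_jd_j=0$, and

$$\sigma_z^2=\sum_j\|d_j\|^2+(1-z^2)\|Pu\|^2,\qquad g=\sum_jd_j+(1-z)Pu.$$

By Cauchy-Schwarz,

$$\langle g,\psi\rangle^2\le\sigma_z^2\big(\mathcal E(\psi)+(1-z)\|\psi\|^2\big).$$

Letting $z\uparrow1$ gives $\mathcal R\le\sigma^2$.

Conversely, $\|u-P_ju\|\le\|u-u_{j-1}\|\le\sqrt m\,\sigma_z$, so $\mathcal E(u)\le m^2\sigma_z^2$. Hence $\sigma_z^2\le2\langle g,u\rangle\le2m\sqrt{\mathcal R}\,\sigma_z$ for every $z$. □

## Appendix B

*Proof of Lemma 7.* The bound on $\alpha^+$ follows from (9) and $\delta,\eta\le N$.

We shall also use *mixed plans*. In these the $n-|D|$ remaining sites are divided, in nonnegative real amounts, among several rates, and cost and value are computed additively. Averaging the rates keeps the cost and does not lower the value. So a mixed plan of value at least $s$ costs at least $J(s)$.

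**(i)** Let $(F,\alpha')$ be a plan with value at least $V(D',\alpha^+)$. We claim that

$$C(F,\alpha')\ge C(D',\alpha)-\eta-5\omega.\tag{13}$$

Since $C(D',\alpha^+)\le C(D',\alpha)+3\omega$, this bounds the excess by $\eta+8\omega=2\eta+8\delta$.

As $C(D',\alpha)\le N$, we may assume $C(F,\alpha')\le N$. Then (9) applies to both plans, and $d=|\alpha-\alpha'|\le\delta/50$.

Let $R=D\setminus D'$. If $|R|d\le2\omega$, put $R_1=R$. Otherwise let $R_1$ consist of the $\lfloor\omega/d\rfloor$ largest elements of $R$. With $n'=n-|D'|\ge0.99n$, concavity and monotonicity give

$$(n'-|R_1|)\Phi(\alpha)+|R_1|\Phi(\alpha')\le n'\Phi(\alpha+2\omega/n')\le n'\Phi(\alpha^+).$$

It follows that

$$V(F\cup R_1,\alpha')\ge V(D'\cup R_1,\alpha).\tag{14}$$

Directly from the definition of cost,

$$C(F\cup R_1,\alpha')-C(D'\cup R_1,\alpha)\le C(F,\alpha')-C(D',\alpha)+|R_1|d.\tag{15}$$

If $R_1=R$, then (14) shows that the left side of (15) is at least $-\eta$, and (13) follows.

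Otherwise put $R_2=R\setminus R_1$ and $j=|R_2|$. Then $|R_1|d\le\omega<jd$, so $50<j\le n/100$. Every $t\in R_2$ satisfies

$$49d\le t-\alpha\le Nd/\omega\le nd/100.$$

The middle inequality holds because more than $\omega/d$ elements of $R$ are at least $t$.

Write $w(T)=\sum_{t\in T}(t-\alpha)$. Split $R_2$ into two parts, each of size at least $j/3$. In each part take a minimal sub-multiset with $w\ge6jd$. This gives disjoint $T_1,T_2\subset R_2$ with

$$6jd\le w(T_i)\le7nd/100.$$

Let $s\in\{1,-1\}$ be the sign of $\alpha-\alpha'$, and put

$$\mu_i=\frac{w(T_i)+4s\omega}{d}\in\Big[2j,\ \frac{11n}{100}\Big].$$

*Move $i$* consists of two operations.

* If $s=1$, insert a copy of $T_i$ in place of $|T_i|$ sites of rate $\alpha$. If $s=-1$, delete a copy of $T_i$ and give its sites rate $\alpha$.
* Transfer $\mu_i$ sites from rate $\alpha$ to rate $\alpha'$.

The move changes the cost by $s\,w(T_i)-s\mu_id=-4\omega$. It changes the value by an amount $v_i$ that does not depend on the plan to which it is applied.

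Apply both moves to $(D,\alpha)$. The result is a valid mixed plan, because $T_1$ and $T_2$ are disjoint in $D$ and at least $n-|D|-j-\mu_1-\mu_2>0$ sites keep rate $\alpha$. Its cost has fallen by $8\omega>\eta$, so its value must have fallen too. Hence $v_i<0$ for some $i$.

Now start from $(F\cup R_1,\alpha')$. Insert $R_2$ in place of $j$ sites of rate $\alpha$, and at the same time perform move $i$ in reverse. Since $T_i\subset R_2$, all multiplicities are nonnegative. The amounts at rates $\alpha$ and $\alpha'$ are

$$\mu_i-j+s|T_i|\ge0\qquad\text{and}\qquad n-|F|-|R_1|-\mu_i>0.$$

So this is a valid mixed plan. By (14) and $v_i<0$, its value is at least $V(D,\alpha)$. Its cost therefore satisfies

$$C(F\cup R_1,\alpha')+w(R_2)+4\omega\ \ge\ C(D,\alpha)-\eta\ =\ C(D'\cup R_1,\alpha)+w(R_2)-\eta.$$

Together with (15) and $|R_1|d\le\omega$, this proves (13).

**(ii)** The case $\alpha''=\alpha^+$ is covered by (i), so let $\alpha''<\alpha^+$. Let $(F,\alpha')$ have value at least $n\Phi(\alpha'')$ and cost $C<n\alpha''$. All elements of $F$ exceed $\delta\ge\alpha^+$. Hence $n'=n-|F|>0$ and $\alpha'<\alpha''$.

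Put $z=n(\alpha^+-\alpha'')$, and raise the rate of this plan by $z/n'$. The new cost is $C+z<n\alpha^+$, so $\alpha'+z/n'<\alpha^+$. By concavity, the chord of $\Phi$ over $[\alpha',\alpha'+z/n']$ is at least as steep as the chord over $[\alpha'',\alpha^+]$. The new value is therefore at least $n\Phi(\alpha^+)$.

Part (i) with $D'=\emptyset$ now gives $C+z\ge n\alpha^+-2\eta-8\delta$. That is, $C\ge n\alpha''-2\eta-8\delta$, as required. □
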